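\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Forwarding design for conservative systems without monotonicity:\\ a sharp condition for odd input nonlinearities with power-like envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a conservative linear system with compact resolvent, driven by a scalar ODE which is controlled through a Lipschitz nonlinearity $\sigma$ with $\sigma(s)s>0$ for $s\neq0$. In finite dimension, the forwarding feedback stabilizes every controllable cascade of this form, whatever $\sigma$ is. We show that this is false in infinite dimension, and we identify the missing condition. If $\sigma$ is comparable to a nondecreasing function near zero, the closed loop is globally asymptotically stable. Conversely, suppose that $\sigma$ is odd, that its running maximum satisfies two-sided power bounds, and that it is not comparable to a nondecreasing function near zero. Then there is a controllable cascade in which arbitrarily small solutions send energy to infinitely high frequencies and do not converge to zero.
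\end{abstract}

\section{Introduction}

The forwarding technique \cite{MP} stabilizes a cascade made of a stable actuator and a marginally stable plant. After a change of coordinates, it acts on the plant as a collocated damping. For ODEs, LaSalle's invariance principle shows that the design tolerates any Lipschitz input nonlinearity that preserves the sign of the control. Marx, Brivadis and Astolfi carried the technique over to a conservative transport equation \cite{MBA}, and then to abstract systems \cite{MBA2}. The nonlinearities of \cite{MBA} are called cone-bounded, but they are also required to be nondecreasing. The purpose of this paper is to determine how much of this additional requirement is needed.

Monotonicity makes the closed loop a contraction semigroup, which provides the precompactness of orbits needed by the invariance principle \cite{DS,Sl1}. What happens without it is a question that goes back to Slemrod \cite{Sl2}, who proved weak convergence for a wave equation with non-monotone damping; see also \cite{Va}. Strong convergence is known for some one-dimensional wave equations \cite{Fe,PV}. For abstract collocated systems, the closest result is due to Curtain and Zwart \cite{CZ}, who replace monotonicity by a bound $\sigma(s)s\geq cs^2$ near zero. Time-dependent gains are studied in \cite{HST}. A rank-one damping is known to promote high frequencies in the cubic Szeg\H{o} equation \cite{GG}, but there the undamped dynamics is itself nonlinear. To our knowledge, it was not known whether one scalar, time-invariant, strictly dissipative nonlinearity can fail to damp a controllable linear conservative system with compact resolvent.

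We show that it can, and we give a criterion. It is sufficient that $\sigma$ be monotone up to a multiplicative constant near zero (Theorem~\ref{thm-suf}). For our class of systems, this contains both the monotone case and the case of a linear lower bound. Our main result, Theorem~\ref{thm-nec}, is the converse for odd functions with a power-like envelope: \emph{every} such function which violates the condition fails on some cascade. In particular, a sequence of ever deeper dips of $\sigma$ accumulating at zero is enough, however narrow and sparse the dips are. The cascade is constructed from $\sigma$, and it is not the transport equation of \cite{MBA}.

The sufficiency proof is short. It adapts the classical comparison of a solution with its time translates \cite{DS}. The necessity proof uses the dips of $\sigma$ to build an infinite chain of almost lossless frequency converters. It borrows from circuit theory the series and parallel connections of passive impedances, the principle of the negative-resistance oscillator, and the shaping of a nonlinearity by dither \cite{ZS}. That monotone resistors are inefficient frequency multipliers was shown by Page \cite{Pa}. Since our system is autonomous, all the dither signals have to be produced by the initial condition, with finite total energy.

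\medskip\noindent
\textbf{Notation:}
Set $\R_+=[0,\infty)$ and $\T=\R/2\pi\mathbb Z$, with the normalized measure. We write $\av{F}_\psi$ for the average of $F$ in the angle $\psi$, and $\av F$ for its average in all angles. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$, and $\hat f(\omega)=\int e^{-i\omega t}f(t)dt$. Functions on $\R_+$ are extended by zero unless stated otherwise. For $F$ smooth and compactly supported on $\R_+\times\R^l\times\T^k$, the Wiener norm $\|F\|_\W$ is the infimum of $(2\pi)^{-l-1}\|\hat F_e\|_{L^1(\R^{l+1}\times\mathbb Z^k)}$ over all extensions $F_e\in C_c^\infty(\R^{l+1}\times\T^k)$ of $F$. On $\T$, it is the sum of the moduli of the Fourier coefficients. This norm does not increase when one averages in an angle, subtracts such an average, or replaces an angle by a multiple of the time variable.

\section{Main Results}

\subsection{Problem Statement}

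Let $H$ be a real Hilbert space, let $A$ be a skew-adjoint operator on $H$ with compact resolvent, and let $B\in D(A)'$. Given $a>0$, we consider the cascade
\begin{equation}\label{open}
\dot z=-az+\sigma(u),\qquad \dot w=Aw+Bz,
\end{equation}
with state $(z,w)\in\R\times H$ and scalar control $u$. We call it \emph{controllable} if $B$ vanishes on no complex eigenvector of $A$. Allowing $B\in D(A)'$ accounts for boundary couplings such as the one in \cite{MBA}.

\begin{definition}[Classes of nonlinearities]\label{def}
A function $\sigma:\R\to\R$ is \emph{cone-bounded} if it is globally Lipschitz and $\sigma(s)s>0$ for $s\neq0$. Its \emph{envelope} is $\sigma^*(s)=\max_{[0,s]}\sigma$.
\begin{enumerate}
\item It is \emph{almost monotone} if there are $C,s_0>0$ such that $|\sigma(\lambda s)|\leq C|\sigma(s)|$ for all $\lambda\in[0,1]$ and $|s|\leq s_0$.
\item It has a \emph{power-like envelope} if there are $C_0,p\geq1$ and $s_0>0$ such that
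\begin{equation}\label{env}
C_0^{-1}\lambda^p\leq\frac{\sigma^*(\lambda s)}{\sigma^*(s)}\leq C_0\lambda,\qquad\forall\lambda\in(0,1],\ s\in(0,s_0].
\end{equation}
\end{enumerate}
\end{definition}

In contrast with \cite{MBA}, monotonicity is not part of the definition. Almost monotonicity means that, near zero, $\sigma$ lies between two positive multiples of a nondecreasing function. Condition \eqref{env} holds, for instance, if $\sigma^*(s)$ is comparable to $s^p$ near zero. It puts no restriction on the depth of the dips of $\sigma$.

\subsection{Forwarding Design and Stability Analysis}

Following \cite{MBA}, we fix $\mu>0$ and set
\begin{equation}\label{feedback}
M=-(a+A)^{-1}B\in H,\qquad u=\mu\langle w-Mz,M\rangle .
\end{equation}
With $b=\sqrt\mu M$ and $\xi=\sqrt\mu(w-Mz)$, the closed loop becomes
\begin{equation}\label{closed}
\dot\xi=A\xi-b\,\sigma(y),\qquad y=\langle\xi,b\rangle,
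\end{equation}
together with $\dot z=-az+\sigma(y)$. Solutions are understood in the mild sense in these coordinates. We first recall what holds for every nonlinearity, in the spirit of \cite{Sl2}.

\begin{proposition}[Well-posedness and weak stability]\label{prop}
Let $\sigma$ be cone-bounded and let \eqref{open} be controllable. Then \eqref{open}, \eqref{feedback} has a unique global solution for each initial condition, and the origin is Lyapunov stable. Moreover, $y(t)\to0$, $z(t)\to0$ and $w(t)\rightharpoonup0$ weakly as $t\to\infty$.
\end{proposition}

The next two theorems address strong convergence.

\begin{theorem}[Sufficiency]\label{thm-suf}
Let $\sigma$ be cone-bounded and almost monotone. For every controllable cascade, the origin of \eqref{open}, \eqref{feedback} is globally asymptotically stable in $\R\times H$.
\end{theorem}

\begin{theorem}[Necessity]\label{thm-nec}
Let $\sigma$ be cone-bounded and odd, with a power-like envelope, and suppose that it is not almost monotone. For all $a,\mu>0$, there is a controllable cascade such that every neighborhood of the origin contains an initial condition whose solution of \eqref{open}, \eqref{feedback} satisfies
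$$\lim_{t\to\infty}\|w(t)\|>0.$$
\end{theorem}

\begin{corollary}
For an odd cone-bounded $\sigma$ with a power-like envelope, the following are equivalent.
\begin{enumerate}
\item The forwarding feedback globally asymptotically stabilizes every controllable cascade \eqref{open}.
\item It makes the origin locally attractive for every controllable cascade \eqref{open}.
\item $\liminf_{s\to0^+}\sigma(s)/\sigma^*(s)>0$.
\end{enumerate}
\end{corollary}

\section{Proofs of Theorems}

\subsection{Proof of Proposition \ref{prop} and Theorem \ref{thm-suf}}

\textbf{Step 1: weak convergence.}
Equation \eqref{closed} is a globally Lipschitz perturbation of a unitary group, so it is well-posed. For any two solutions, differentiating $e^{-tA}(\xi_1-\xi_2)$ gives
\begin{equation}\label{diff}
\tfrac{d}{dt}\|\xi_1-\xi_2\|^2=-2(\sigma(y_1)-\sigma(y_2))(y_1-y_2).
\end{equation}
Taking $\xi_2=0$, we see that $\|\xi\|$ is nonincreasing and that $\sigma(y)y\in L^1(\R_+)$. Lyapunov stability follows, since $a>0$. We also have
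$$y(t+h)-y(t)=\langle\xi(t),e^{-hA}b-b\rangle+O(h),$$
so $y$ is bounded and uniformly continuous. By Barbalat's lemma, $y\to0$. Hence $z\to0$, and
\begin{equation}\label{free}
\xi(t+h)-e^{hA}\xi(t)\to0\quad\text{as }t\to\infty,\text{ locally uniformly in }h\geq0.
\end{equation}
Any weak limit point $\xi^\star$ of $\xi(t)$ therefore satisfies $\langle e^{hA}\xi^\star,b\rangle=0$ for all $h\geq0$. The Fourier coefficients of this almost periodic function vanish, and controllability gives $\xi^\star=0$. This proves Proposition~\ref{prop}.

\textbf{Step 2: strong convergence.}
If $\sigma$ is almost monotone, then for all small $r,s$,
$$\sigma(s)r\leq\sigma(s)s+C\sigma(r)r.$$
Indeed, this is trivial unless $s$ lies between $0$ and $r$, in which case it follows from the definition. Apply \eqref{diff} to $\xi$ and $\xi(\cdot+h)$. For $T$ large, $t\geq T$ and $h\geq0$, we obtain
$$\|\xi(t+h)-\xi(t)\|^2\leq\|\xi(T+h)-\xi(T)\|^2+4(1+C)\int_T^\infty\sigma(y)y\,dt.$$
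Given $\eps>0$, choose $T$ and then $h_0>0$ such that the right-hand side is at most $\eps^2$ for $h\leq h_0$. The operator $\int_0^{h_0}e^{hA}dh$ maps $H$ boundedly into $D(A)$, so it is compact. By \eqref{free} and weak convergence, $h_0^{-1}\int_0^{h_0}\xi(t+h)dh\to0$ strongly. Thus $\limsup\|\xi(t)\|\leq\eps$.\qed

\subsection{Proof of Theorem \ref{thm-nec}}

It helps to regard $y$ as a voltage and $\sigma(y)$ as a current. Set $\sigma_r(s)=\sigma(rs)/\sigma^*(r)$. By assumption,
\begin{equation}\label{dips}
\liminf_{r\to0^+}\sigma_r(1)=0.
\end{equation}
At such a scale $r$, the nonlinearity has two almost lossless states. The voltage $\pm r$ draws almost no current, whereas a suitable much smaller voltage draws a sizeable one. Switching between these states moves energy from one frequency to another.

Steps 1 and 2 show how prescribed signals can be generated by adding high-frequency modes. Step 3 designs the switching signal. Step 4 transfers a stored amount of energy to higher frequencies, and Step 5 iterates this transfer. Throughout, $C$ and the implicit constants depend only on $C_0$ and $p$, and so does the small number $\eps_0>0$.

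\medskip\noindent
\textbf{Step 1: generating a prescribed voltage.}
A \emph{bank} is a finite system
$$\dot\xi_n=i\omega_n\xi_n-b_nj(t),\qquad y=\sum_nb_n\xi_n,$$
with distinct $\omega_n\in\R$, weights $b_n>0$, and a given initial state. Its \emph{size} is $\sum_n(b_n^2+|\xi_n(0)|^2)$. Its response to the input $j$ is $y=f-K*j$, where $f$ is the free output and $K(t)=\sum_nb_n^2e^{i\omega_nt}$. A bank is \emph{real} if it is invariant under $(\omega,b,\xi)\mapsto(-\omega,b,\bar\xi)$. Closing a real bank with $j=\sigma(y)$ gives a finite-dimensional controllable instance of \eqref{closed}. In a union $\Sigma\oplus\Sigma'$ of banks with disjoint frequencies, the input is shared and the outputs add.

For complex-valued $h,j\in L^2(\R_+)$, define the \emph{cost}
\begin{equation}\label{cost}
\cost(h,j)=\inf_Z\frac1{2\pi}\int_\R\frac{|\hat h(\omega)+Z(i\omega)\hat j(\omega)|^2}{\re Z(i\omega)}\,d\omega,
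\end{equation}
where $Z$ ranges over the bounded analytic functions on the right half-plane with $\inf\re Z>0$. Replacing $Z$ by $1/Z$ shows that $\cost$ is symmetric. Adding two such functions and using the Cauchy--Schwarz inequality shows that $\cost$ is subadditive in $h$ for fixed $j$, and hence in $j$ for fixed $h$. Constant functions $Z$ give
\begin{equation}\label{crude}
\cost(h,j)\leq4\|h\|\,\|j\|.
\end{equation}

\begin{lemma}\label{lem-real}
Let $h\in C_c^\infty(0,\infty)$ and $j\in L^2(\R_+)$. There is a sequence of banks of size at most $3\|h\|_\W+\cost(h,j)$ whose responses to $j$ converge to $h$ locally uniformly on $\R_+$.
\end{lemma}

\begin{proof}
We may assume $h\neq0$. Choose an extension $h_e$ for which $W_0=\|\hat h_e\|_{L^1}/2\pi$ is close to $\|h\|_\W$. Choose $Z$ for which the value $\cost_0$ of the expression in \eqref{cost} is close to $\cost(h,j)$. Set
$$Z_0(s)=\frac1\pi\int_\R\frac{|\hat h_e(\omega)|}{s-i\omega}d\omega,\qquad Y=\frac1Z,\qquad Z_1=\frac1{Y+1/Z_0}.$$
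The function $Z_0$ is bounded, since $|\hat h_e|$ is Lipschitz and integrable, and $\re Z_0=|\hat h_e|$ on the imaginary axis. The function $Z_1$ is bounded, has positive real part, and $sZ_1(s)\to2W_0$ as $s\to+\infty$. By the Poisson formula,
$$Z_1(s)=\int_\R\frac{d\mathfrak m(\omega)}{s-i\omega},\qquad d\mathfrak m=\frac1\pi\re Z_1(i\omega)\,d\omega,\qquad\mathfrak m(\R)=2W_0.$$

Regard these transfer functions as commuting causal operators on $L^2(\R_+)$. Let $Q=(1+YZ_0)^{-1}=1-YZ_1$ and
$$f=h+Z_1j=Q\big(h+Z_0(j+Yh)\big).$$
For $v\in L^2(\R_+)$, put $v_1=Q^*v$ and $v_2=Z_0^*v_1=Z_1^*v$, so that $v=v_1+Y^*v_2$. Then $\langle f,v\rangle=\langle h_e,v_1\rangle+\langle j+Yh,v_2\rangle$. By the Plancherel theorem and the Cauchy--Schwarz inequality,
\begin{align*}
|\langle f,v\rangle|^2&\leq(W_0+\cost_0)\big(\re\langle Z_0v_1,v_1\rangle+\re\langle Yv_2,v_2\rangle\big)\\
&=(W_0+\cost_0)\re\langle v_2,v\rangle=\frac{W_0+\cost_0}2\int|\hat v|^2d\mathfrak m.
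\end{align*}
The Riesz theorem provides $\xi\in L^2(\mathfrak m)$ with $\int|\xi|^2d\mathfrak m\leq(W_0+\cost_0)/2$ and $f(t)=\int e^{i\omega t}\xi\,d\mathfrak m$ for $t>0$. Thus $h=f-K*j$, where $K(t)=\int e^{i\omega t}d\mathfrak m$.

Partition a large interval into short intervals $J_n$. Take $\omega_n\in J_n$, $b_n^2=\mathfrak m(J_n)$ and $\xi_n(0)=b_n^{-1}\int_{J_n}\xi\,d\mathfrak m$. These banks approximate $f$ and $K$ locally uniformly, and their size is at most $(5W_0+\cost_0)/2$.
\end{proof}

\noindent
\textbf{Step 2: fast angles.}
A \emph{configuration} $(\Sigma,h)$ consists of a real bank $\Sigma$ and a real function $h\in C_c^\infty((0,\infty)\times\T^k)$ with $\av h=0$. Its \emph{solution} $y$ and its \emph{current} $j$ are defined by
\begin{equation}\label{config}
y=f-K*\av j,\qquad j=\sigma(y+h).
\end{equation}
The function $h$ stands for the voltage of modes whose frequencies have not been fixed yet. The next lemma turns part of it into actual modes.

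Let $(\Sigma,h)$ be a configuration with angles $(\zeta,\zeta')\in\T^2\times\T^2$. Write $h^\flat=\av h_{\zeta'}$ and $h^\sharp=h-h^\flat$. For $k\in\mathbb Z^2\setminus\{0\}$, let $h_{[k]}$ and $j_{[k]}$ be the coefficients of $e^{ik\cdot\zeta}$ in $h^\flat$ and $\av j_{\zeta'}$. They have compact support in time.

\begin{lemma}\label{lem-sub}
Fix $T$ and a tolerance. For every sufficiently large positive multiple $\Omega$ of $(1,\sqrt2)$, there is a real bank $\Sigma'$ of size at most
$$3\|h^\flat\|_\W+\sum_{k\neq0}\cost(h_{[k]},j_{[k]})$$
with the following property. In the configuration $(\Sigma\oplus\Sigma',h^\sharp(t,\Omega t,\zeta'))$, the outputs of $\Sigma$ and $\Sigma'$ agree on $[0,T]$ with $y(t)$ and $h^\flat(t,\Omega t)$, within the tolerance. As $|\Omega|\to\infty$, the frequencies of $\Sigma'$ tend to infinity in modulus, and its response from rest to any fixed continuous input tends to zero locally uniformly.
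\end{lemma}

\begin{proof}
Keep a large finite symmetric set of indices $k$. Apply Lemma~\ref{lem-real} to each pair $(h_{[k]},j_{[k]})$, choosing conjugate banks for $k$ and $-k$. Shift the frequencies of the $k$-th bank by $k\cdot\Omega$, and let $\Sigma'$ be the union. All frequencies are distinct for large $|\Omega|$. The last assertion follows from the Riemann--Lebesgue lemma.

Let $v(t)=\av j_{\zeta'}(t,\Omega t)$. As $|\Omega|\to\infty$, we have $v\rightharpoonup\av j$ and $e^{-ik\cdot\Omega t}v\rightharpoonup j_{[k]}$ in $L^2(0,T)$. The responses of $\Sigma$ and $\Sigma'$ to $v$ can therefore be made uniformly close to $y$ and $h^\flat(t,\Omega t)$. Hence $y+h^\flat(t,\Omega t)$ solves equation \eqref{config} for the new configuration, up to an arbitrarily small residual. The kernel of $\Sigma'$ is bounded by $3\|h^\flat\|_\W$, whatever the accuracy, by the proof of Lemma~\ref{lem-real}. Gr\"onwall's lemma concludes.
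\end{proof}

\noindent
\textbf{Step 3: a frequency converter.}
Fix a smooth nondecreasing function $U$ which vanishes on $(-\infty,0]$ and satisfies $U(s)+U(1-s)=1$. For $0<\eps\leq\eps_0$, set
$$\kappa=\eps^{20},\qquad c=\frac{\kappa^{2p}}{C_0},\qquad d=d(\eps)=\frac{c\kappa}{2\pi},\qquad\eta=(d\eps^{10})^2,\qquad N=\frac1\eta.$$
Current will flow only near the zero crossings of the incoming voltage. These are selected by
$$\ell(\theta)=U\Big(1+\frac{\eps^2-|\cos\theta|}{\eps^4}\Big)\cos\theta,\qquad\tilde\ell(\theta)=U\Big(\frac{\eps^2-|\cos\theta|}{\eps^4}\Big)\cos\theta.$$
Note that $\ell=\cos\theta$ on the support of $\tilde\ell$. Direct computation gives the first two estimates below, as well as $\|\ell'\|\leq C$. The third follows from $\|\ell\|_\W^2\leq C\|\ell\|\|\ell'\|$, which holds because $\ell$ has mean zero:
\begin{equation}\label{ell}
\|\ell\|\asymp\eps^3,\qquad\|\ell-\tilde\ell\|\leq C\eps\|\ell\|,\qquad\|\ell\|_\W\leq C\eps^{3/2}.
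\end{equation}

The incoming voltage will be a train of pulses with geometrically decreasing amplitudes. Let $\alpha^0$ be a smooth complex-valued function with
\begin{equation}\label{sinc}
\Big\|\alpha^0-\frac{\sin t}{8t}\Big\|_{H^4(\R)}\leq\eta.
\end{equation}
For $x\geq0$ and $t\in\R$, let $\chi_L(x,t)=U(2-x/L)U(2-|t|/L)$. Given $R\geq8N$, set
$$\alpha=\chi_R\,e^{-x}\alpha^0(t),\qquad\alpha_*=\chi_N\,e^{-x}\frac{\sin t}{8t}.$$
Given $q\in[1/2,1)$, let $x_\nu=\nu\log(1/q)$ and
$$\|F\|_q^2=(1-q)\sum_{\nu\geq0}\int_\R\av{|F(x_\nu,t,\cdot)|^2}\,dt.$$
Uniformly in $q$ and $R$,
\begin{equation}\label{alpha}
\|\alpha_*\|_q\asymp1,\qquad\|\alpha-\alpha_*\|_q^2+\sup|\alpha-\alpha_*|\leq C\eta,\qquad\|\alpha_*\|_\W\leq C.
\end{equation}
The desired current is $cv_0$, where for $\varphi\in(-\pi,\pi)$,
$$v_0(x,t,\theta,\varphi)=\operatorname{sgn}(\alpha_*\tilde\ell)\,\mathbf 1_{\{0<\varphi<\kappa|\alpha_*\tilde\ell|\}}.$$
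It satisfies
\begin{equation}\label{v0}
\av{cv_0}_\varphi=d\,\alpha_*\tilde\ell,\qquad\av{cv_0e^{-i\varphi}}_\varphi=d\,\alpha_*\tilde\ell\,(1+O(\kappa)).
\end{equation}
We write $F^\perp=F-\av F_\psi$.

\begin{lemma}\label{lem-cell}
Let $r\leq s_0$ satisfy $\sigma_r(1)\leq\eta^2$. There is a real, smooth, compactly supported function $\Phi(x,t,\theta,\varphi,\psi)$ on $\R_+\times\R\times\T^3$ such that:
\begin{enumerate}
\item $\av\Phi_\psi=\re(\alpha e^{i\theta})-\alpha_*\ell(\theta)\cos\varphi$;
\item $\Phi$ changes sign under $(\theta,\psi)\mapsto(\theta+\pi,\psi+\pi)$;
\item $\|\Phi\|_\W\leq\eps^{-C}$, $\ \|\Phi^\perp\|_q\leq\eps^{-1}$, and $\|\sigma_r(\Phi)-cv_0\|_q\leq d\eps^9$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{env}, $|\sigma_r(s)|\leq\min(1,C_0|s|)$ for $|s|\leq1$, and there is $s_1\in(0,\kappa^2]$ with $\sigma_r(s_1)=c$. Let $V$ be the right-hand side of item 1. Define a smooth version of $v_0$ and a base level by
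\begin{align*}
v&=U\Big(\frac\varphi{\eta^4}\Big)\Big[U\Big(\frac{\kappa\alpha_*\tilde\ell-\varphi}{\eta^4}\Big)-U\Big(\frac{-\kappa\alpha_*\tilde\ell-\varphi}{\eta^4}\Big)\Big],\\
P&=s_1v+(1-\chi_{2N})V.
\end{align*}
To obtain the mean value $V$, we add pulses that reach the levels $\pm1$. Let
$$\beta(\psi)=U\Big(\frac{\pi+\eta^4-|\psi|}{2\eta^4}\Big),\qquad\rho_\pm=\frac{\pm(V-P)+\sqrt{(V-P)^2+\eta^8}}{2(1\mp P)}.$$
Then $\int_\R\beta=2\pi$, $|P|\leq1/4$ and $\eta^8/C\leq\rho_\pm\leq1/4$. Set
$$\Phi=P+\chi_{4N}\Big[(1-P)\,\beta\Big(\frac\psi{\rho_+}\Big)-(1+P)\,\beta\Big(\frac{\psi-\pi}{\rho_-}\Big)\Big],$$
where the two pulses are periodized in $\psi$. They have disjoint supports, so $|\Phi|\leq1$.

We have $\av\Phi_\psi=P+\chi_{4N}(V-P)$, and $P=V$ wherever $\chi_{4N}\neq1$. This proves item 1. The shift $\theta\mapsto\theta+\pi$ changes the signs of $V$ and $P$ and exchanges $\rho_+$ and $\rho_-$, which proves item 2. On the support of $\chi_{4N}$, the derivatives of $\Phi$ of order at most three are bounded by $\eps^{-C}$. Elsewhere, $\Phi=\re(\alpha e^{i\theta})$. As there are five variables, $\|\Phi\|_\W\leq C\|\Phi\|_{H^3}\leq\eps^{-C}$.

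In the rest of the proof, sets and integrals refer to the measure that defines $\|\cdot\|_q$. The support of $\chi_{4N}$ has measure at most $CN^2$. The integrals of $|\alpha|$, $|\alpha_*|$ and $|v|$ over it are at most $C\log N$, and so are those of $\rho_\pm$. Hence $\|\Phi^\perp\|_q^2\leq\|\Phi-P\|_q^2\leq C\log N\leq\eps^{-2}$.

For the last estimate, we first discard the edges of the pulses, the pulses located where $0<\chi_{4N}<1$, and the set where $v\neq v_0$. Their total measure is at most $C\eta^4N^2=C\eta^2$. Three cases remain.
\begin{itemize}
\item Outside the pulses, where $v_0\neq0$, we have $\Phi=s_1v_0$, so $\sigma_r(\Phi)=cv_0$.
\item Outside the pulses, where $v_0=0$, we have $|\sigma_r(\Phi)|\leq C_0(1-\chi_{2N})|\alpha|$. The squared norm of this function is at most $C\eta$.
\item On the pulses, $\Phi=\pm1$, so $|\sigma_r(\Phi)-cv_0|\leq\eta^2+c|v_0|$. Where $v_0\neq0$, we have $\ell=\cos\theta$ and $0<\varphi<\kappa$. Thus $|V|\leq C\eta+\kappa^2$ and $\rho_\pm\leq C\kappa^2$ there. Consequently, the part of the pulses where $v_0\neq0$ has measure at most $C\kappa^3\log N$.
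\end{itemize}
Altogether, $\|\sigma_r(\Phi)-cv_0\|_q^2\leq C\eta+Cc^2\kappa^3\log N\leq Cd^2\eps^{20}\log N\leq d^2\eps^{18}$.
\end{proof}

\noindent
\textbf{Step 4: one transfer of energy.}
Let $(\Sigma,h)$ be a configuration with angles $(\varphi,\psi)$ and current $j$. Put $h_1=\av{he^{-i\varphi}}$ and $j_1=\av{je^{-i\varphi}}$. We say that it is \emph{$\delta$-charged} if, for some $r_0\in(0,s_0]$, the numbers
$$Z=\frac{r_0}{2d(\delta)\sigma^*(r_0)},\qquad E=\frac{\|h_1\|^2}Z$$
are such that
\begin{equation}\label{charged}
\av h_\psi=2\re(h_1e^{i\varphi}),\qquad\|h_1+Zj_1\|<\sqrt\delta\,\|h_1\|,\qquad\|h^\perp\|\,\|j^\perp\|<\sqrt\delta\,E.
\end{equation}
In words, the first harmonic absorbs energy like a resistor $Z$, and the other harmonics exchange almost none. We call $E$ the \emph{charge}, and we write $W=\|h_1\|_\W$.

\begin{lemma}\label{lem-step}
Let $0<\eps\leq\delta\leq\eps_0$, and let $(\Sigma,h)$ be $\delta$-charged, with $h=0$ for $t\geq T$. There is an $\eps$-charged configuration $(\Sigma\oplus\Sigma',h^+)$, with $h^+=0$ for $t\leq T+1$, such that
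\begin{gather}
|E^+-E|\leq C\sqrt\delta\,E,\qquad W^+\leq W/2,\qquad\|h^+\|_\W\leq\eps^{-C}W,\label{step1}\\
\operatorname{size}(\Sigma')\leq3\|h\|_\W+\eps^{-C}W+C\sqrt\delta\,E.\label{step2}
\end{gather}
In this configuration, the state of $\Sigma'$ at time $T$ has squared norm greater than $2E$.
\end{lemma}

\begin{proof}
Let $g=-Zj_1$. We think of $g$ as a wave sent into a long lossless line. The line will return it as separate narrow-band pulses, small enough to fit a much lower dip of $\sigma$. Each pulse makes many round trips and gives part of its energy to the converter at each return.

\emph{(a) Splitting the wave.}
The function $\hat h_1$ is the Riesz projection of the Fourier transform of any extension of $h_1$. Kolmogorov's weak-type inequality \cite{Ga} therefore gives $|\{|\hat h_1|>s\}|\leq CW/s$ for all $s>0$. It follows that $\int_{\{|\hat h_1|\leq s\}}|\hat h_1|^2\leq CWs$. Take $s=\eps\|h_1\|^2/W$. By \eqref{charged} and the Cauchy--Schwarz inequality, the set $\{|\hat h_1|>s\}$ contains a finite union $\Lambda$ of disjoint compact intervals on which $\hat g$ does not vanish, with
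\begin{equation}\label{Lambda}
\frac1{2\pi Z}\int_\Lambda|\hat g|^2=(1+O(\sqrt\delta))E,\qquad\int_\Lambda|\hat g|\leq C\eps^{-1/2}W.
\end{equation}
By \eqref{dips}, there are arbitrarily small $r\leq r_0$ with $\sigma_r(1)\leq\eta^2$. For such an $r$, set
$$Z'=\frac r{2d(\eps)\sigma^*(r)},\qquad G=\frac{\|\ell\|^2}{Z'},\qquad q=\frac{1-ZG}{1+ZG}.$$
By \eqref{env}, $Z\leq C_0Z'$. Hence $ZG\leq1/3$ and $q\in[1/2,1)$.

Divide $\Lambda$ into intervals $I_k=[\omega_k-\Delta_k,\omega_k+\Delta_k]$, $1\leq k\leq n$, such that
$$\int_{I_k}|\hat g|=\frac{\pi r}{8(1+q)}(1+o(1))\quad\text{as }r\to0,$$
uniformly in $k$. By \eqref{Lambda},
\begin{equation}\label{count}
nr\leq C\eps^{-1/2}W.
\end{equation}
Define $g_k$ and $\alpha_k^0$ by
$$\hat g_k=\mathbf 1_{I_k}\hat g,\qquad2(1+q)g_k(t)=r\,\alpha_k^0(\Delta_kt)\,e^{i(\omega_kt+\theta_k)},\qquad\theta_k=\arg\hat g(\omega_k).$$
Since $\hat g$ is continuous and does not vanish on $\Lambda$, the functions $\hat\alpha_k^0$, which are supported in $[-1,1]$, converge uniformly there to $\pi/8$. We fix $r$ so small that all the $\alpha_k^0$ satisfy \eqref{sinc}. Let $\Phi_k$ be given by Lemma~\ref{lem-cell}, with $R$ still to be chosen.

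\emph{(b) The train of pulses.}
Choose an integer $J>2R/\log(1/q)+2$. For $\tau$ large, set $L_k=J^k\tau$ and $t_{k\nu}=(\nu+1)L_k$. Given functions $F_k$ supported where $x,|t|\leq2R$, define
$$\mathcal T[F]=\sum_{k=1}^n\sum_{\nu\geq0}F_k\big(x_\nu,\ \Delta_k(t-t_{k\nu}),\ \varphi+\omega_k(t-t_{k\nu})+\theta_k,\ \varphi',\ \psi'\big).$$
For large $\tau$, the nonzero terms live on disjoint time intervals, whose number and lengths do not depend on $\tau$. Thus
\begin{equation}\label{trainL2}
\|\mathcal T[F]\|^2=\sum_k\frac{\|F_k\|_q^2}{(1-q)\Delta_k}.
\end{equation}
For smooth $F_k$, we also have
\begin{equation}\label{trainW}
\limsup_{\tau\to\infty}\|\mathcal T[F]\|_\W\leq2\sum_k\|F_k\|_\W.
\end{equation}
To see this, fix $k$, an extension of $F_k$, and one of its harmonics $F(x,t)$. Absorb the dilation and the modulation in $t$, which preserve Wiener norms. Let $\hat F$ be the transform in $t$. When $\nu$ runs over $\mathbb Z$, the Fourier transform of the sum has $L^1$ norm
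$$\int_\R\Big|\sum_\nu\hat F(x_\nu,\omega)e^{-i\nu L_k\omega}\Big|d\omega\ \longrightarrow\ \int_\R\Big\langle\Big|\sum_\nu\hat F(x_\nu,\omega)e^{-i\nu\vartheta}\Big|\Big\rangle_\vartheta d\omega.$$
By Poisson summation, the limit is at most $2\pi$ times the Wiener norm of $F$ on $\R^2$. The term $\nu=-1$ alone obeys the same bound, and the terms $\nu\leq-2$ vanish for $t\geq0$. Summing over the harmonics, by dominated convergence, gives \eqref{trainW}.

Set $h'=r\mathcal T[\Phi]$ and $j'=\sigma(h')=\sigma^*(r)\mathcal T[\sigma_r(\Phi)]$. Item 2 of Lemma~\ref{lem-cell} and the oddness of $\sigma$ give $\av{h'}=\av{j'}=0$. Introduce the returning signals and the converted signals
$$h_R=\av{h'e^{-i\varphi}},\quad j_R=\av{j'e^{-i\varphi}},\qquad h_1'=\av{h'e^{-i\varphi'}}_{\varphi',\psi'},\quad j_1'=\av{j'e^{-i\varphi'}}_{\varphi',\psi'}.$$
By item 1 of Lemma~\ref{lem-cell},
\begin{equation}\label{hR}
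h_R=(1+q)\sum_{k,\nu}q^\nu\chi_R\big(x_\nu,\Delta_k(t-t_{k\nu})\big)g_k(t-t_{k\nu}),\qquad h_1'=-\frac r2\mathcal T[\alpha_*\ell].
\end{equation}
Note that $\av{\tilde\ell e^{-i\theta}}=\av{\tilde\ell\ell}=(1+O(\eps))\|\ell\|^2$. Combining item 3 with \eqref{ell}, \eqref{alpha}, \eqref{v0} and \eqref{trainL2}, we obtain
\begin{equation}\label{match}
\begin{aligned}
\|j_R-Gh_R\|&\leq C\eps G\|h_R\|,&\qquad\|h_1'\|^2/Z'&=(1+O(\eps))G\|h_R\|^2,\\
\|h_1'+Z'j_1'\|&\leq C\eps\|h_1'\|,&\qquad\|h'^\perp\|\,\|j'^\perp\|&\leq C\eps\|h_1'\|^2/Z',
\end{aligned}
\end{equation}
where $\perp$ now refers to $\psi'$. Since $G(1+q)^2/(1-q^2)=1/Z$, equations \eqref{Lambda} and \eqref{hR} give, for large $R$,
\begin{equation}\label{energy}
G\|h_R\|^2=(1+O(\sqrt\delta))E.
\end{equation}
Finally, \eqref{count} and \eqref{trainW} give, for large $\tau$,
\begin{equation}\label{wiener}
\|h'\|_\W\leq\eps^{-C}W,\qquad\|h_1'\|_\W\leq Cnr\,\eps^{3/2}\leq C\eps W\leq W/2.
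\end{equation}

\emph{(c) The line has negligible cost.}
We claim that
\begin{equation}\label{line}
\cost(g+h_R,\ j_1+Gh_R)\to0\qquad\text{as }R,\tau\to\infty.
\end{equation}
Let $\Theta_k$ be the Fej\'er mean of $\mathbf 1_{I_k}$ whose inverse Fourier transform is supported in $[-\tau,\tau]$. These functions are nonnegative, and their sum is at most one. For $\lambda\in(0,1)$, the multiplier
$$\Theta=\lambda\sum_k\Theta_k(\omega)e^{-i\omega L_k}$$
has an integrable kernel supported in $\R_+$. It therefore extends analytically to the right half-plane, with $|\Theta|\leq\lambda$. Use the function $Z(1+\Theta)/(1-\Theta)$ in \eqref{cost}. Since $g=-Zj_1$, the cost in \eqref{line} is at most
$$\frac{\big\|(1+ZG)(1-q\Theta)\hat h_R-2\Theta\hat g\big\|^2}{2\pi Z(1-\lambda^2)}.$$
The numerator vanishes if $\Theta$ and $\hat h_R$ are replaced by
$$\Theta_\infty=\sum_k\mathbf 1_{I_k}e^{-i\omega L_k},\qquad\hat h_\infty=\frac{(1+q)\Theta_\infty}{1-q\Theta_\infty}\,\hat g.$$
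By \eqref{hR}, $\|h_R-h_\infty\|\to0$ as $R\to\infty$, uniformly in $\tau$. Moreover, $|\hat h_\infty|\leq2|\hat g|/(1-q)$, and $|\Theta-\Theta_\infty|\leq1-\lambda+\sum_k|\Theta_k-\mathbf 1_{I_k}|$. By dominated convergence, the upper limit of the cost is at most a constant, independent of $\lambda$, times $(1-\lambda)^2/(1-\lambda^2)$. Letting $\lambda\to1$ proves \eqref{line}. We fix $R$ so large that \eqref{energy} holds and that this cost is less than $\eps E$ for all large $\tau$.

\emph{(d) The old modes do not interfere.}
Consider the configuration $(\Sigma,h+h')$, with $\zeta=(\varphi,\psi)$ and $\zeta'=(\varphi',\psi')$. On $[0,T]$, its solution is that of $(\Sigma,h)$. From time $T$ to the first pulse, $\Sigma$ obeys \eqref{closed}. By Proposition~\ref{prop} in finite dimension, its state at the beginning of that pulse tends to zero as $\tau\to\infty$.

Between pulses, the norm of this state is nonincreasing. During pulses, $\av{\sigma(h')}=0$, so the input of $\Sigma$ is bounded by the Lipschitz constant of $\sigma$ times $|y|$. The total duration of the pulses is fixed. Hence the current of $(\Sigma,h+h')$ differs from $j'$ on the pulses by a quantity that tends to zero uniformly. We fix $\tau$ so large that \eqref{match} holds for this true current, with a larger $C$. From now on, $j_R$, $j_1'$ and $j'^\perp$ refer to it.

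\emph{(e) Adding the new modes.}
Apply Lemma~\ref{lem-sub} to $(\Sigma,h+h')$, on a time interval containing all the pulses. The part to be realized is $h+2\re(h_Re^{i\varphi})$.

Its harmonics $(l,0)$ vanish for $|l|\neq1$. The harmonics $(l,l')$ with $l'\neq0$ carry neither voltage nor current after time $T$, because $h'$ does not depend on $\psi$. By \eqref{crude}, their total cost is at most $4\|h^\perp\|\|j^\perp\|\leq4\sqrt\delta E$. For the harmonics $(\pm1,0)$, subadditivity and \eqref{crude} give
\begin{align*}
\cost(h_1+h_R,j_1+j_R)\leq{}&\cost(g+h_R,j_1+Gh_R)+4\|h_1-g\|\,\|j_1+Gh_R\|\\
&+4\|h_1+h_R\|\,\|j_R-Gh_R\|.
\end{align*}
As $ZG\leq1$, the four norms are bounded, in order, by $\sqrt{\delta ZE}$, $C\sqrt{E/Z}$, $C\sqrt{E/G}$ and $C\eps\sqrt{GE}$. The sum is thus at most $C\sqrt\delta E$, which proves \eqref{step2}.

The new signal $h^+$ is $h'-\av{h'}_{\varphi',\psi'}$, evaluated at $\zeta=\Omega t$. As $|\Omega|\to\infty$, $L^2$ norms along $\zeta=\Omega t$ converge to $L^2$ norms in $(t,\zeta)$. For a small tolerance and large $|\Omega|$, \eqref{match} therefore shows that the new configuration is $\eps$-charged, with $Z'$ in place of $Z$. The bounds \eqref{step1} follow from \eqref{match}, \eqref{energy} and \eqref{wiener}.

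Finally, the squared norm of the state of $\Sigma'$ has derivative equal to $-2$ times the product of its input and its output. Its increase on $[0,T]$ is thus arbitrarily close to
$$-2\int_0^T\av{hj}\,dt=-4\re\langle h_1,j_1\rangle-2\langle h^\perp,j^\perp\rangle\geq(4-6\sqrt\delta)E>2E.\qedhere$$
\end{proof}

\noindent
\textbf{Step 5: conclusion.}
To start the iteration, take any real bank at rest, $h=0$, and a nonzero \emph{seed} $g\in C_c^\infty(0,\infty)$. Run parts (a), (b) and (d) above with $\delta=\eps=\eps_1$ and $r_0=s_0$, using $g$ in place of $h_1$ to define $E$, $W$ and $\Lambda$. Then apply Lemma~\ref{lem-sub}, estimating $\cost(h_R,j_R)$ by \eqref{crude}. This produces an $\eps_1$-charged configuration with charge $E_1>0$. The added size, the charge and the Wiener norms are bounded by a constant, depending on $\eps_1$ and $\sigma$, times $\|g\|_\W+\|g\|^2$.

Now apply Lemma~\ref{lem-step} repeatedly, with $\eps_n=\eps_1n^{-4}$. If $\eps_1$ is small, the charges $E_n$ stay in $[E_1/2,2E_1]$, and $W_n\leq2^{1-n}W_1$. The sizes of the added banks are summable, because $\sum\sqrt{\eps_n}$ and $\sum\eps_n^{-C}2^{-n}$ converge. Their sum tends to zero when the seed is multiplied by a small factor.

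Let $T_n\to\infty$ be the successive times $T$. After the $n$-th application of the lemma, the signal $h^+$ vanishes on $[0,T_n]$. On this interval, the configuration is therefore a true closed loop \eqref{closed}, and
\begin{equation}\label{store}
\|\xi(T_n)\|^2>E_1.
\end{equation}
At every later stage, the signal being realized vanishes on $[0,T_n]$. By taking small tolerances in Lemma~\ref{lem-sub}, we preserve the finitely many strict inequalities \eqref{store} already obtained.

To obtain arbitrarily small initial conditions in a single system, we carry out countably many such iterations in turn, visiting each infinitely often. The seed of the $k$-th iteration is chosen so that its banks have total size at most $2^{-k}$. Whenever a bank is created in one iteration, it is added with zero initial state to all the others. By the last assertion of Lemma~\ref{lem-sub} and Gr\"onwall's lemma, this changes their solutions arbitrarily little on bounded time intervals if $|\Omega|$ is large. The finitely many strict inequalities \eqref{charged} and \eqref{store} in force are thus preserved. We also require the frequencies of the $n$-th bank created to exceed $n$ in modulus.

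Let $H$ be the real Hilbert space of conjugate-symmetric square-summable sequences indexed by all the modes. Set $A=\operatorname{diag}(i\omega_n)$ and $b=(b_n)$. Then $A$ is skew-adjoint with compact resolvent and simple eigenvalues, and $b\in H$ has no zero component. The $k$-th iteration defines an initial condition $\xi_0^k$ with $\|\xi_0^k\|^2\leq2^{-k}$. Solutions of \eqref{closed} depend continuously on $(b,\xi_0)\in H^2$, so \eqref{store} passes to the limit as a non-strict inequality. Since $\|\xi(t)\|$ is nonincreasing, it has a positive limit for the solution issued from $\xi_0^k$.

Finally, take $B=-(a+A)b/\sqrt\mu$ and $(z_0,w_0)=(0,\xi_0^k/\sqrt\mu)$. This cascade is controllable. Since $w=\xi/\sqrt\mu+Mz$ and $z\to0$, the norm $\|w(t)\|$ has a positive limit.\qed

\section{Examples}

The system of \cite{MBA} is $w_t+\lambda w_x=0$ on $(0,1)$, with $w(t,0)=w(t,1)+\gamma z(t)$, $\lambda>0$ and $\gamma\neq0$. It has the form \eqref{open}, with $A=-\lambda\partial_x$ on the circle and $B=\lambda\gamma\delta_0$, and it is controllable. By Theorem~\ref{thm-suf}, the feedback of \cite{MBA} remains globally stabilizing for any cone-bounded function which equals
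$$s^3\big(2+\sin(1/|s|)\big)$$
near zero. Such a function is monotone in no neighborhood of zero, and it has no linear lower bound.

In the other direction, let $p\geq1$ and consider an odd cone-bounded function which equals
$$s^p\big(\sin^2(\log s)+s^2\big)$$
for small $s>0$. Its envelope is comparable to $s^p$, and $\sigma/\sigma^*\to0$ along $s=e^{-n\pi}$. Theorem~\ref{thm-nec} applies. For $p=1$, this function lies between $s^3$ and $2s$ near zero. Stability for two nonlinearities thus does not imply stability for those in between. Taking $p$ large shows that no finite amount of smoothness of $\sigma$ restores convergence.

\section{Conclusion}

For conservative cascades with compact resolvent, monotonicity of the input nonlinearity can be relaxed to monotonicity up to a constant near zero. Among odd nonlinearities with a power-like envelope, this is exactly the condition under which forwarding works for all controllable cascades. When it fails, the closed loop is still Lyapunov stable and weakly convergent, but its orbits need not be precompact.

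The counterexamples have clustered eigenvalues, and their coupling is only known to lie in $D(A)'$. We do not know whether a time-invariant cone-bounded nonlinearity can defeat the feedback on the transport equation itself, or more generally under a uniform spectral gap. The exact condition for non-odd nonlinearities, or for envelopes that violate \eqref{env}, also remains open.

\begin{thebibliography}{99}

\bibitem{CZ} R. Curtain and H. Zwart. Stabilization of collocated systems by nonlinear boundary control. \emph{Systems Control Lett.}, 96, 2016.

\bibitem{DS} C. M. Dafermos and M. Slemrod. Asymptotic behavior of nonlinear contraction semigroups. \emph{J. Funct. Anal.}, 13, 1973.

\bibitem{Fe} E. Feireisl. Strong decay for wave equations with nonlinear nonmonotone damping. \emph{Nonlinear Anal.}, 21, 1993.

\bibitem{Ga} J. B. Garnett. \emph{Bounded Analytic Functions}. Academic Press, 1981.

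\bibitem{GG} P. G\'erard and S. Grellier. On a damped Szeg\H{o} equation (with an appendix in collaboration with C. Klein). \emph{SIAM J. Math. Anal.}, 52, 2020.

\bibitem{HST} F. Hante, M. Sigalotti, and M. Tucsnak. On conditions for asymptotic stability of dissipative infinite-dimensional systems with intermittent damping. \emph{J. Differential Equations}, 252, 2012. arXiv:1108.4327.

\bibitem{MBA} S. Marx, L. Brivadis, and D. Astolfi. Forwarding design for stabilization of a coupled transport equation-ODE with a cone-bounded input nonlinearity. arXiv:2010.13417, 2020.

\bibitem{MBA2} S. Marx, L. Brivadis, and D. Astolfi. Forwarding techniques for the global stabilization of dissipative infinite-dimensional systems coupled with an ODE. \emph{Math. Control Signals Systems}, 33, 2021.

\bibitem{MP} F. Mazenc and L. Praly. Adding integrations, saturated controls, and stabilization for feedforward systems. \emph{IEEE Trans. Automat. Control}, 41, 1996.

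\bibitem{Pa} C. H. Page. Frequency conversion with positive nonlinear resistors. \emph{J. Res. Nat. Bur. Standards}, 56, 1956.

\bibitem{PV} M. Pierre and J. Vancostenoble. Strong decay for one-dimensional wave equations with nonmonotone boundary damping. \emph{Control Cybernet.}, 29, 2000.

\bibitem{Sl1} M. Slemrod. Feedback stabilization of a linear control system in Hilbert space with an a priori bounded control. \emph{Math. Control Signals Systems}, 2, 1989.

\bibitem{Sl2} M. Slemrod. Weak asymptotic decay via a ``relaxed invariance principle'' for a wave equation with nonlinear, non-monotone damping. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 113, 1989.

\bibitem{Va} J. Vancostenoble. Weak asymptotic stability of second-order evolution equations by nonlinear and nonmonotone feedbacks. \emph{SIAM J. Math. Anal.}, 30, 1998.

\bibitem{ZS} G. Zames and N. A. Shneydor. Dither in nonlinear systems. \emph{IEEE Trans. Automat. Control}, 21, 1976.

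\end{thebibliography}

\end{document}
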